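\documentclass[12pt]{article}

\title{On improved estimation in a conditionally Gaussian regression:
a proof by random projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbf{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}(\mathcal{G})}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\maketitle

\begin{abstract}
Pchelintsev proved that the estimator $(1-c/\|Y\|)Y$ improves on the
observation $Y$, by an explicit amount, when the noise is conditionally
Gaussian and the mean lies in a compact subset of $\mathbb{R}^p$, $p\geq2$.
We give a short elementary proof of this theorem with the same constant.
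The observation is projected on a random direction, and the risk is then
found from two one-dimensional Gaussian integrals. Neither Stein's lemma nor
a bound for the inverse moment of $\|Y\|$ is used. The same proof gives the
best possible constant and shows that no upper bound for the covariance
matrix has to be known.
\end{abstract}

\vspace*{5mm}\noindent{\sl Keywords}: Conditionally Gaussian noise;
Shrinkage estimator; Quadratic risk; Random projection.

\vspace*{5mm}\noindent{\sl AMS subject classifications}:
Primary: 62C15; Secondary: 62H12

\section{Introduction}\label{sec:int}

James and Stein \cite{JS} showed in 1961 that, for $p\geq3$, the mean of a
vector $Y\sim\mathcal{N}_p(\theta,I_p)$ is estimated more accurately by
\begin{equation*}
\hat{\theta}_{JS}=\left(1-\frac{p-2}{\|Y\|^2}\right)Y
\end{equation*}
than by the maximum likelihood estimate (MLE) $\hat{\theta}_{ML}=Y$, when
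accuracy is measured by the risk
\begin{equation*}
R(\theta,\hat{\theta})=\E_\theta\|\hat{\theta}-\theta\|^2.
\end{equation*}
The result was later carried over to unknown covariance matrices
\cite{BeHa,Gl} and to regression with dependent noise \cite{FoPe}. The usual
tool in this field is Stein's integration by parts lemma \cite{St}. A
heuristic geometric account of the effect can be found in \cite{BrZh}.

This paper deals with the model
\begin{equation}\label{model}
Y=\theta+\xi,\qquad Law(\xi|\G)=\mathcal{N}_p(0,\D),
\end{equation}
in which $\theta$ belongs to a compact set $\Theta\subset\mathbb{R}^p$ and
the covariance matrix $\D$ is measurable with respect to a $\sigma$-algebra
$\G$. For this model Pchelintsev \cite{Pc1,Pc2} introduced the estimator
\begin{equation}\label{est}
\theta^*=\left(1-\frac{c}{\|Y\|}\right)Y,\qquad c>0,
\end{equation}
and proved that, with a suitable $c$, it dominates the MLE on $\Theta$ for
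all $p\geq2$. Estimators of this type have since been applied to regression
with pulse noise \cite{KPP} and to non-parametric model selection \cite{PPP}.

The proof in \cite{Pc1,Pc2}, which is the simplest one known to us, has
three stages. First, Stein's lemma is adapted to a random covariance matrix
and applied to the field $y/\|y\|$, which is singular at the origin. Next,
the term containing the derivatives of this field is bounded through the
eigenvalues of $\D$. Finally, $\E_\theta\|Y\|^{-1}$ is bounded from below by
means of an upper bound for $\D$.

We replace these stages by computing one expectation in two ways. The
expectation is that of $Z'\xi\,\sign(Z'Y)$, where $Z$ is an auxiliary standard
Gaussian vector and the prime denotes transposition. The outcome is an exact
formula for the risk difference which is visibly monotone in $\D$, so that
only two numbers remain to be compared. The representation of $y/\|y\|$ as an
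average of $Z\sign(Z'y)$, on which this rests, is classical; it is used, for
example, in one-bit compressed sensing \cite{PlVe}. We do not know of an
earlier application of it to the risk of \eqref{est}.

Section \ref{sec:main} contains the theorem, its proof and its sharp form.
Section \ref{sec:aut} illustrates the sharp form on an autoregressive noise.
The constants are compared in the Appendix.

\section{The upper bound for the risk difference}\label{sec:main}

We work under the two conditions of \cite{Pc1}, in which $\lambda_*$ and
$a^*$ are positive constants:

\medskip
$(\mathbf{C_1})$\quad $\lambda_{min}(\D)\geq\lambda_*$ a.s.;

\medskip
$(\mathbf{C_2})$\quad $\sup_{\theta\in\Theta}\E_\theta\lambda_{max}(\D)\leq a^*$.

\medskip\noindent
They imply that $\lambda_*\leq a^*$, that $\E_\theta\|\xi\|^2<\infty$ and
that $Y\neq0$ a.s. Put
\begin{equation*}
\Delta(\theta)=R(\theta,\theta^*)-R(\theta,\hat{\theta}_{ML}),\qquad
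d=\max_{\theta\in\Theta}\|\theta\|.
\end{equation*}
Let $Z\sim\mathcal{N}_p(0,I_p)$ be independent of $(\xi,\G)$, and write
$\rho_k=(Z_1^2+\dots+Z_k^2)^{1/2}$. The constant of \cite{Pc1} is
\begin{equation}\label{gamma}
\gamma_p=\E\,\frac{1}{d+\sqrt{a^*}\,\rho_p}.
\end{equation}
It appears there in an expanded form, which is recalled in the Appendix.

\begin{theorem}[{\cite[Theorem 2.1]{Pc1}}]\label{main}
Suppose that $p\geq2$ and that $(\mathbf{C_1})$ and $(\mathbf{C_2})$ hold in
the model \eqref{model}. If $c=(p-1)\lambda_*\gamma_p$ in \eqref{est}, then
\begin{equation*}
\sup_{\theta\in\Theta}\Delta(\theta)\leq-[(p-1)\lambda_*\gamma_p]^2.
\end{equation*}
\end{theorem}

\noindent{\bf Proof.}
Fix $\theta\in\Theta$. Since $\theta^*-\theta=\xi-cY/\|Y\|$, we have
\begin{equation}\label{square}
\Delta(\theta)=c^2-2c\,\E_\theta\frac{\xi'Y}{\|Y\|}.
\end{equation}
For a vector $y\neq0$, a real $t$ and $\eta\sim\mathcal{N}(0,s^2)$ with $s>0$,
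\begin{align}
\E\,[Z\sign(Z'y)]&=\E|Z_1|\,\frac{y}{\|y\|}
=\sqrt{2/\pi}\;\frac{y}{\|y\|},\label{one}\\
\E\,[\eta\sign(t+\eta)]&=2\,\E\,[\eta\mathbf{1}_{\{\eta>|t|\}}]
=\sqrt{2/\pi}\;s\,e^{-t^2/(2s^2)}.\label{two}
\end{align}
Indeed, in \eqref{one} the component of $Z$ orthogonal to $y$ is centered
and independent of $Z'y$. In \eqref{two} the event $\{|\eta|\leq|t|\}$
contributes nothing by symmetry, and outside it $\sign(t+\eta)=\sign\eta$.

Consider the integrable random variable $Z'\xi\,\sign(Z'Y)$. Its conditional
mean given $\xi$ is found from \eqref{one} with $y=Y$. Its conditional mean
given $(Z,\G)$ is found from \eqref{two} with $\eta=Z'\xi$ and $t=Z'\theta$.
The two conditional means have the same expectation, that is,
\begin{equation}\label{key}
\E_\theta\frac{\xi'Y}{\|Y\|}
=\E_\theta\left[s\exp\left(-\frac{(Z'\theta)^2}{2s^2}\right)\right],
\qquad s=\sqrt{Z'\D Z}.
\end{equation}

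The expression in square brackets increases with $s$, and
$s\geq\sqrt{\lambda_*}\,\rho_p$ by $(\mathbf{C_1})$. We substitute this bound
and then turn $\theta$ to the last coordinate axis, using the rotational
invariance of $Z$. As $\|\theta\|\leq d$, this gives
\begin{equation}\label{cstar}
\E_\theta\frac{\xi'Y}{\|Y\|}\geq
\sqrt{\lambda_*}\;\E\left[\rho_p
\exp\left(-\frac{d^2Z_p^2}{2\lambda_*\rho_p^2}\right)\right]=:c_*.
\end{equation}
It remains to compare the numbers $c_*$ and $c$.

\begin{lemma}\label{compare}
For $p\geq2$,
\begin{equation*}
c_*\geq(p-1)\lambda_*\,\E\,\frac{1}{\sqrt{d^2+\lambda_*\rho_p^2}}.
\end{equation*}
\end{lemma}

This short calculation is carried out in the Appendix.

Since $\sqrt{d^2+\lambda_*\rho_p^2}\leq d+\sqrt{a^*}\,\rho_p$, the lemma and
\eqref{gamma} show that $c_*\geq c$. By \eqref{square} and \eqref{cstar},
\begin{equation*}
\Delta(\theta)\leq c^2-2cc_*\leq-c^2,
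\end{equation*}
and the theorem is proved. \hfill$\Box$

\medskip

The relations \eqref{square} and \eqref{cstar} hold for every $c>0$, and they
use $(\mathbf{C_2})$ only to make the risks finite. Moreover, \eqref{cstar}
is an equality when $\D=\lambda_*I_p$ and $\|\theta\|=d$. So we have also
proved the following sharp form of the theorem.

\begin{corollary}\label{sharp}
Suppose that $(\mathbf{C_1})$ holds and that $\E_\theta\|\xi\|^2<\infty$ for
each $\theta\in\Theta$. Then, for every $c>0$,
\begin{equation*}
\sup_{\theta\in\Theta}\Delta(\theta)\leq c^2-2cc_*,
\end{equation*}
with equality if $\D=\lambda_*I_p$. Thus the best bound that an estimator
\eqref{est} can guarantee for all such noises is $-c_*^2$, and it is obtained
with $c=c_*$.
\end{corollary}

By Lemma \ref{compare}, Jensen's inequality and $\E\rho_p^2=p$, the constant
in the next statement does not exceed $c_*$.

\begin{corollary}\label{explicit}
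Under the assumptions of Corollary \ref{sharp}, let $p\geq2$ and
\begin{equation*}
c=\frac{(p-1)\lambda_*}{\sqrt{d^2+p\lambda_*}}.
\end{equation*}
Then $\sup_{\theta\in\Theta}\Delta(\theta)\leq-c^2$.
\end{corollary}

\begin{remark}
The argument of \cite{Pc1} leads to the ratio
$(\tr\D-\lambda_{max}(\D))/\|Y\|$ and treats its numerator and denominator
separately. This is why $a^*$ enters there, although by \eqref{key} a larger
covariance matrix can only increase the gain. On the other hand, that argument
still works if $(\mathbf{C_1})$ is replaced by a lower bound for the numerator
alone. That variant is not part of Theorem \ref{main}, and we do not treat it.
\end{remark}

\section{Improved estimation under an autoregressive noise}\label{sec:aut}

Let the coordinates of the noise in \eqref{model} satisfy
\begin{equation}\label{ar}
\xi_k=a\xi_{k-1}+\varepsilon_k,\qquad k=1,\dots,p.
\end{equation}
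Here $a$ is unknown, $\varepsilon\sim\mathcal{N}_p(0,I_p)$, and $\xi_0$ is a
centered Gaussian variable, possibly zero, independent of $\varepsilon$.
In \cite[Proposition 4.1]{Pc1} the MLE is improved in the stationary case
when $|a|\leq\alpha$ for a known $\alpha<1$ and $p>(1-\alpha)^{-2}$.
Corollary \ref{explicit} gives an improvement, with a different constant,
which needs neither the bound $\alpha$ nor a large dimension.

\begin{proposition}
Let $p\geq2$ and $c=(p-1)/(2\sqrt{4d^2+p})$. For the noise \eqref{ar} with any
$a\in[-1,1]$, the estimator \eqref{est} satisfies
\begin{equation*}
\sup_{\theta\in\Theta}\Delta(\theta)\leq-\frac{(p-1)^2}{4(4d^2+p)}.
\end{equation*}
\end{proposition}

\noindent{\bf Proof.}
Given $z\in\mathbb{R}^p$, define $w\in\mathbb{R}^p$ by $z_k=w_k-aw_{k+1}$,
with $w_{p+1}=0$. Then $\|z\|\leq2\|w\|$ and
$z'\xi=w'\varepsilon+aw_1\xi_0$. Therefore
\begin{equation*}
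\E(z'\xi)^2\geq\|w\|^2\geq\|z\|^2/4,
\end{equation*}
and Corollary \ref{explicit} applies with $\lambda_*=1/4$. \hfill$\Box$

\section{Conclusions}

The estimator \eqref{est} moves the observation by a fixed distance, so its
gain over the MLE is determined by the single quantity
$\E_\theta\,\xi'Y/\|Y\|$. Formula \eqref{key} writes this quantity as an
average of its one-dimensional analogues, each of which increases with the
variance. The least favorable noise is therefore
$\mathcal{N}_p(0,\lambda_*I_p)$. Both Pchelintsev's theorem and its sharp form
follow from this observation.

\section{Appendix}

\subsection{Proof of Lemma \ref{compare}}

The density $f_k$ of $\rho_k$ is proportional to $r^{k-1}e^{-r^2/2}$, so
$rf_{p-1}(r)=Kf_p(r)$ for some constant $K$. Multiplying by $r$ and
integrating, we find $K\,\E\rho_p=p-1$. Now
\begin{align*}
c_*&\geq\sqrt{\lambda_*}\;\E\rho_p\;
\E\exp\left(-\frac{d^2Z_p^2}{2\lambda_*\rho_{p-1}^2}\right)\\
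&=\lambda_*\,\E\rho_p\;\E\,\frac{\rho_{p-1}}{\sqrt{d^2+\lambda_*\rho_{p-1}^2}}
=(p-1)\lambda_*\,\E\,\frac{1}{\sqrt{d^2+\lambda_*\rho_p^2}}.
\end{align*}
The first step uses the independence of $\rho_p$ and $Z/\rho_p$, followed by
$\rho_p\geq\rho_{p-1}$. The second integrates out $Z_p$, which is independent
of $\rho_{p-1}$, by the formula $\E\,e^{-bZ_p^2/2}=(1+b)^{-1/2}$, $b\geq0$.
The third is the relation between the densities. \hfill$\Box$

\subsection{The expanded form of $\gamma_p$}

We check that \eqref{gamma} is the constant printed in \cite{Pc1}. Let $d>0$
and $\mu=d/\sqrt{a^*}$. Then \eqref{gamma} reads
\begin{equation*}
\gamma_p=\frac{1}{2^{p/2-1}\Gamma(p/2)\,d}
\int_0^\infty\frac{\mu r^{p-1}}{\mu+r}\,e^{-r^2/2}\,dr.
\end{equation*}
Division of polynomials gives
\begin{equation*}
\frac{\mu r^{p-1}}{\mu+r}
=\sum_{j=0}^{p-2}(-1)^{p-j}\mu^{p-1-j}r^j-\frac{(-\mu)^p}{\mu+r}.
\end{equation*}
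Integrating term by term, with
$I(\mu)=\int_0^\infty(\mu+r)^{-1}e^{-r^2/2}dr$, we obtain
\begin{equation*}
\gamma_p=\frac{\sum_{j=0}^{p-2}2^{\frac{j-1}{2}}(-1)^{p-j}\mu^{p-1-j}
\Gamma\left(\frac{j+1}{2}\right)-(-\mu)^pI(\mu)}
{2^{p/2-1}\Gamma\left(\frac{p}{2}\right)d},
\end{equation*}
as in \cite{Pc1}. For $d=0$ this expression is understood as its limit, which
equals \eqref{gamma} by monotone convergence.

\end{document}
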